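# Approximation Schemes for Replica Placement on Bounded Degree Bounded Tree-width DAGs, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replica placement with unsplittable requests has a $2(d+t+2)$-approximation on DAGs of degree $d$ and tree-width $t$. We ask whether it has an approximation scheme on these DAGs. For all fixed $d$, $t$ and $\varepsilon>0$, we give a polynomial time algorithm that opens at most $(1+\varepsilon)\mathrm{OPT}$ replicas, meets every distance constraint, and exceeds the capacity by a factor of at most $1+\varepsilon$. With the capacity respected exactly, we obtain ratio $2+\varepsilon$.

On the same DAGs, we obtain a PTAS with no capacity violation in two cases: when the requests take a constant number of values, and when there are no distance constraints and the capacity is polynomially bounded. Without distance constraints and with arbitrary capacity, we obtain ratio $3/2+\varepsilon$, which matches the known lower bound.

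Unless P = NP, the general problem has no PTAS even on binary trees with polynomially bounded capacity. Under the same assumption, the scheme with capacity violation extends to no minor-closed class of unbounded tree-width.

**Keywords and phrases** Approximation Schemes, LP Rounding, Hardness of Approximation

## 1 Introduction

Content delivery services keep copies (replicas) of a database at several nodes of a network. A replica can handle a limited load, and a client can only use a replica that is close enough. The aim is to serve all the clients with few replicas. Arora, Chakaravarthy, Gupta, Gupta and Sabharwal [2] introduced the study of this problem on directed acyclic graphs (DAGs) of bounded degree and bounded tree-width, which they call BDBT-DAGs. Their approximation ratio grows with both bounds. In this paper, we ask how much of this loss is necessary and, in particular, when there is an approximation scheme.

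**Replica Placement Problem.** We are given a DAG $G=(V,E)$ on $n$ nodes with non-negative edge lengths, and an integer capacity $W$. The nodes without in-edges are the *clients*, and they form the set $A$. Client $a$ has an integer *request* $1\le r(a)\le W$ and a limit $d_{\max}(a)\in[0,\infty]$. It is *attachable* to a node $u$ if some directed path from $a$ to $u$ has length at most $d_{\max}(a)$. In particular, $a$ is attachable to itself.

A solution assigns each client, without splitting its request, to a node to which it is attachable. The nodes that receive clients are the *replicas*, and their number is the *cost*. The solution is *feasible* if the total request assigned to each replica, called its *load*, is at most $W$. We write OPT for the minimum cost of a feasible solution. An instance has *no distance constraints* if all the limits are infinite. Unless we say otherwise, $W$ is written in binary.

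**Prior Work.** On trees, Benoit et al. [4] gave a 2-approximation for the case without distance constraints, and a $(\Delta+1)$-approximation in general, where $\Delta$ is the maximum number of children. Arora et al. [3] obtained a constant ratio on all trees. The ratio in [2] is $2(d+t+2)$ for DAGs of degree $d$ and tree-width $t$, and $O(d+t)$ for tree-like compositions of such DAGs. Aggarwal et al. [1] later gave an $O(t)$-approximation for undirected graphs with hop distances.

The known lower bound on these networks is $3/2$, and it holds on binary trees without distance constraints [4, 5]. It comes from deciding whether numbers written in binary fit into two bins. However, the problem in [2] is posed with $W$ polynomially bounded, and then this decision is easy. So the lower bound does not apply to that problem. To our knowledge, the existence of an approximation scheme for it has not been examined.

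Schemes are known for some neighboring problems. Lampis [11] gave one for capacitated domination on graphs of bounded tree-width, with a $1+\varepsilon$ violation of capacities; there a client can only use an adjacent node. For makespan minimization, there is a PTAS when the machines eligible for each job form a path to the root of a tree [7, 16], and none (unless P = NP) when they form an interval of a line [13].

**Our Results.** Our algorithms are deterministic. They apply to DAGs of in-degree at most $d$ and tree-width at most $t$, and run in polynomial time for fixed $d$, $t$ and $\varepsilon>0$. The first two handle arbitrary requests, limits and capacity (Theorem 15).

- We can find a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ whose loads are at most $(1+\varepsilon)W$.
- We can find a feasible solution of cost at most $(2+\varepsilon)\mathrm{OPT}$.

Thus the ratio need not depend on $d$ or $t$. We can do better, with no capacity violation, if either the variety of the requests or the distance constraints are removed (Theorem 14).

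- If the requests take a constant number of distinct values, there is a PTAS.
- If there are no distance constraints, there is a PTAS for polynomially bounded $W$, and a $(3/2+\varepsilon)$-approximation for arbitrary $W$.

The last ratio closes, up to $\varepsilon$, the gap between $3/2$ and 2 left in [4] for binary trees. Our remaining results show that the schemes cannot be extended in two natural directions, unless P = NP (Theorems 17 and 18).

- With distance constraints and arbitrary requests, there is no PTAS, even on binary trees with unit edge lengths and $W=O(n)$.
- On planar DAGs of bounded degree, there is no PTAS even if $W=3$, the requests lie in $\{1,2\}$, and loads up to $(1+\varepsilon)W$ are allowed.

Consequently, among minor-closed classes, bounded tree-width is exactly the condition under which our first scheme exists for bounded degree DAGs (Corollary 19).

**Discussion.** In [2], the degree bound is used to open the neighbors of fully loaded nodes, which costs $d$ for every such node. We use the same red and brown coloring, but either apply it to a small amount of request or open only a small fraction of the nodes that it produces. Its cost then becomes an error term, and we can afford to leave a small amount of request unserved.

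We next cut the DAG at two widely separated scales. Almost all of the request either stays inside a piece of the fine cut or passes through the coarse cut. The second kind can be described by far fewer linear constraints than there are units of weight in the instance, so few that we can give up one fine piece for each constraint. A basic solution of a configuration LP is therefore nearly integral.

Several tools are borrowed. The grouping of clients adapts linear grouping [8], and the LP is solved as in [10]. The rounding of basic solutions and the matching gadget in our reductions go back to Lenstra, Shmoys and Tardos [12]. Request sizes are used to route clients in a related way in [13].

Our algorithms need the degree bound, so they do not cover all trees or the tree-like compositions of [2]. The exponents in the running times are very large. The best ratio for the general problem with exact capacity remains open; we show only that it is at most $2+\varepsilon$ and, unless P = NP, bounded away from 1.

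## 2 Preliminaries

Let $\mathrm{dist}(u,v)$ be the length of a shortest path from $u$ to $v$, and let $\mathtt{Att}(a)$ be the set of nodes to which $a$ is attachable. We put $r(v)=0$ for $v\notin A$ and $r(U)=\sum_{v\in U}r(v)$. A client is *attachable to a set* if it is attachable to some member of it. A replica is *overloaded* if its load exceeds $W$. We use three simple facts throughout:

- If $u\in\mathtt{Att}(a)$, every node on a shortest path from $a$ to $u$ is in $\mathtt{Att}(a)$.
- A replica placed on a client can serve only that client.
- $r(A)\le W\cdot\mathrm{OPT}$.

**DAGs of interest.** Tree-width and connected components refer to the underlying undirected graph. In Sections 2–5, $G$ has in-degree at most $d\ge 1$ and tree-width at most $t$. This includes all BDBT-DAGs. For fixed $t$, a tree-decomposition of width $t$ can be found in linear time [6]. We root it arbitrarily and call its vertex sets *bags*.

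Fix a rational $\varepsilon\in(0,1/2]$ and define the constants
$$\eta=\frac{\varepsilon}{10d},\qquad c=\frac{60d^2}{\varepsilon},\qquad \theta=\frac{\varepsilon}{c},\qquad \delta=\frac{\varepsilon}{c(5t+8)(t+2)}.$$
A client is *large* if $r(a)>\theta W$, and *small* otherwise.

We need three standard lemmas.

▶ **Lemma 1.** *We can find a set $H_0$ of at most $(t+1)\mathrm{OPT}$ nodes to which every client is attachable.*

**Proof.** The set $\mathtt{Att}(a)$ is connected, so the bags that meet it form a subtree $T_a$. While some client is not attachable to $H_0$, choose such a client $a$ whose subtree has the deepest top bag, and add this bag to $H_0$. If $b$ is chosen after $a$, then $T_b$ is disjoint from $T_a$, since otherwise it would contain the top bag of $T_a$. Hence the chosen clients need distinct replicas, and there are at most OPT of them. ◀

Give node $v$ the *weight* $w(v)=r(v)/W$, plus 1 if $v\in H_0$. Then $w(v)\le2$, and the total weight $\Lambda=w(V)$ satisfies
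$$\Lambda\le (t+2)\,\mathrm{OPT}.\tag{1}$$

▶ **Lemma 2.** *For any $K>0$, we can find a set of at most $(t+1)\Lambda/K$ nodes whose removal leaves components of weight at most $K$.*

**Proof.** Take a lowest bag such that the nodes not yet discarded in its subtree weigh more than $K$. Remove the nodes of this bag, and discard all the nodes appearing in its subtree. Repeat while such a bag exists. There are at most $\Lambda/K$ steps. A remaining component either was never discarded, or was discarded in a single step from the subtree of a single child of the chosen bag. In both cases it weighs at most $K$. ◀

▶ **Lemma 3.** *Suppose that each of $N$ items has a probability distribution over an explicit list of options, and that each option has a cost and a vector in $\mathbb{Q}^m$. In polynomial time, we can change the distributions so that the total expected vector stays the same, the total expected cost does not increase, and all but at most $m$ items use a single option.*

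**Proof.** Minimize the expected cost subject to the $N+m$ equations on the probabilities. A basic optimal solution has at most $N+m$ non-zero variables, and every item needs at least one. ◀

## 3 Repairing Solutions on Bounded Degree DAGs

In this section, we show how to repair an assignment that leaves some clients unserved or slightly overloads some replicas. Only the bound on the in-degree is used. We begin with a version of the coloring argument of [2].

▶ **Lemma 4.** *Let $U\subseteq A$, $H\subseteq V$, $F\subseteq V\setminus U$ and $0<\kappa\le W$. Suppose that every client of $U$ is attachable to $H\cup F$. Then we can assign $U$ to at most $|H|+d|F|+2d\,r(U)/\kappa$ nodes outside $F$, such that each of them either receives at most $\kappa$ or is a client serving itself.*

**Proof.** Clients with $r(a)>\kappa/2$ serve themselves. We process the others one at a time. Call a node *red* if it is in $F$ or has received more than $\kappa/2$. Call a non-red node *brown* if it is in $H$ or is an in-neighbor of a red node.

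For the current client $a$, consider a shortest path to a node of $\mathtt{Att}(a)\cap(H\cup F)$. The node $a$ itself is not red. If the path contains a red node, then the node before the first red one is brown. Otherwise the last node of the path is brown. Assign $a$ to this brown node, whose load remains at most $\kappa$.

There are at most $2r(U)/\kappa$ self-serving clients with $r(a)>\kappa/2$ and other red nodes outside $F$, taken together. Every node used is such a client, a member of $H$, or an in-neighbor of a red node. The bound follows. ◀

The next lemma shows that a slight overload can be removed for about one extra replica per overloaded replica, whatever the value of $d$.

▶ **Lemma 5.** *Let $0<\gamma\le 1$. Consider a solution with $k$ replicas and loads at most $(1+\gamma)W$, in which $k_0$ replicas are overloaded. We can convert it into a feasible solution of cost at most $(1+5d\gamma)k+k_0$.*

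**Proof.** Let $F$ be the set of replicas, and let $U$ be the set of clients served by overloaded replicas. No client of $U$ serves itself, so $U\cap F=\emptyset$. Also, $r(U)\le 2kW$. Apply Lemma 4 with $H=\emptyset$ and $\kappa=W$. It gives a second assignment of $U$, with loads at most $W$, to at most $5dk$ nodes outside $F$. We call these nodes *shadows*. Opening a shadow means moving to it the clients that it has in the second assignment.

Give each shadow two options. The option "closed" has cost 0 and the zero vector. The option "open" has cost 1, and its vector lists the request that it removes from each of the $k_0$ overloaded replicas. Choose "open" with probability $\gamma$. The expected cost is at most $5d\gamma k$. Each overloaded replica loses a $\gamma$ fraction of its load in expectation, and hence at least $\gamma W$.

Apply Lemma 3, and open every shadow that still has a positive probability of being open. This opens at most $5d\gamma k+k_0$ shadows and removes at least $\gamma W$ from every overloaded replica. ◀

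▶ **Lemma 6.** *Suppose that the clients outside a set $U$ are assigned to at most $k$ replicas with loads at most $(1+\eta)W$, and that at most $k_0$ of these are overloaded. If every client of $U$ is attachable to a set $H$, then we can find a feasible solution of cost at most*
$$(1+\varepsilon)k+k_0+3|H|+c\cdot r(U)/W.$$

**Proof.** Assign $U$ by Lemma 4, with $F=\emptyset$ and $\kappa=\eta W$. This uses $k_1\le |H|+20d^2r(U)/(\varepsilon W)$ nodes. The combined solution has at most $k+k_1$ replicas and loads at most $(1+2\eta)W$. At most $k_0+k_1$ replicas are overloaded. Lemma 5 with $\gamma=2\eta$ gives cost at most $(1+\varepsilon)(k+k_1)+k_0+k_1\le(1+\varepsilon)k+k_0+3k_1$. ◀

## 4 Algorithm for Tame Instances via Provisional Solutions

All our algorithms reduce to the following kind of instance. Let $q\ge1$ be a constant.

▶ **Definition 7** (Tame instance). An instance is *$q$-tame* if it has no distance constraints, or if the requests of its large clients take at most $q$ distinct values. It is *discrete* if, in addition, $W$ is polynomially bounded or all the requests together take at most $q$ distinct values. ◀

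The algorithm passes through solutions in which small clients may be split and some request may be unserved.

▶ **Definition 8** (Provisional solution). A *provisional solution* consists of sets $S,H\subseteq V$ and numbers $x(a,v)\ge 0$, for $a\in A$ and $v\in S\cap\mathtt{Att}(a)$, with $\sum_v x(a,v)\le1$ for every client $a$. It must satisfy the following properties:

1. $\sum_a r(a)x(a,v)\le W$ for every $v\in S$.
2. $x(a,v)\in\{0,1\}$ for every large client $a$.
3. Every client with $\sum_v x(a,v)<1$ is attachable to $H$.

It is *strict* if every client not attachable to $H$ is served by a single node. Its *unserved request* is $u=\sum_a r(a)\bigl(1-\sum_v x(a,v)\bigr)$, and its *value* is $\Phi=|S|+3|H|+c\,u/W$. ◀

Sections 4.1–4.3 prove the following lemma, and Section 4.4 converts its output into a feasible solution.

▶ **Lemma 9.** *For a $q$-tame instance, we can find in polynomial time a provisional solution of value at most $(1+2\varepsilon)\mathrm{OPT}$. For a discrete instance, we can find a strict one.*

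### 4.1 Pieces and Blocks

**Two scales.** Let
$$C=2(t+1)(q+1)\Bigl(1+\frac{2d}{\theta\delta}\Bigr),\qquad L=\lceil1/\delta\rceil+1,\qquad K_1=\lceil 1/\delta\rceil,\qquad K_{j+1}=\lceil C/\delta\rceil K_j .$$
Apply Lemma 2 with each of $K_1,\dots,K_L$. Let $X_i$ be the union of the sets obtained for $K_i,\dots,K_L$. Then $X_1\supseteq\dots\supseteq X_L$ and $|X_i|\le 2(t+1)\Lambda/K_i$. The components of $G-X_i$ have weight at most $K_i$.

For the analysis, fix an optimal solution, and a shortest path $P_a$ from each client $a$ to its replica. The *level* of $a$ is the largest $i$ such that $P_a$ meets $X_i$, or 0 if there is none. For some $i\in\{1,\dots,L-1\}$, the clients of level exactly $i$ have total request at most $\delta r(A)\le\delta\Lambda W$. The algorithm tries every $i$ and keeps the best result, so we assume that it has this one.

Write $X=X_i$, $Y=X_{i+1}$, $K=K_i$ and $K'=K_{i+1}$. The *pieces* are the components of $G-X$, together with the singletons $\{v\}$ for $v\in X$. They partition $V$, and each has weight at most $K$. A client that is attachable to a node outside its piece is also attachable to $X$.

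**Chains.** For $h\in Y$, let $A_h$ consist of the clients attachable to $h$ that either equal $h$ or lie in a component of $G-Y$ containing an in-neighbor of $h$. There are at most $d$ such components, so $r(A_h)\le dK'W$. The *slack* of $a\in A_h$ at $h$ is $d_{\max}(a)-\mathrm{dist}(a,h)$.

We partition $A_h$ into at most $q+1$ sequences, called *chains*. The small clients form one chain, sorted by non-decreasing slack. The large clients form at most $q$ chains, along each of which the slack is non-decreasing and the request is non-increasing. If there are no distance constraints, we sort the large clients by request. Otherwise, we form one chain for each request value and sort it by slack. This is the only place where tameness is used.

**Blocks.** Let $\mu(a)=W$ for large clients and $\mu(a)=r(a)$ for small ones, so that $r(a)\le\mu(a)\le r(a)/\theta$. Put $M=\delta K'W/(q+1)$, and note that $M\ge2W$. Cut each chain greedily into consecutive *blocks* of $\mu$-measure at most $M$. Every block except the last one of its chain has measure more than $M/2$. Hence the number $m$ of blocks, over all $h\in Y$, satisfies
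$$m\le |Y|\Bigl(q+1+\frac{2dK'W}{\theta M}\Bigr)\le\frac{C\Lambda}{K'}\le\frac{\delta\Lambda}{K}.\tag{2}$$

Let $\tau$ be a block of $A_h$ with first client $f$. We call $\tau$ large or small according to its clients. Its *unit size* is $s_\tau=r(f)$ if it is large, and $s_\tau=1$ if it is small. A large client *needs* one unit of its block, and a small client $a$ needs $r(a)$ units.

A node $v$ can *host* $\tau$ if there is a path from $h$ to $v$ whose length is at most the slack of $f$ at $h$. In that case every client of $\tau$ is attachable to $v$. Moreover, the request of a client is at most the total size of the units that it needs.

### 4.2 LP Formulation

An *offer* at node $v$ specifies a number $\sigma_\tau\ge0$ of units for each block $\tau$ that $v$ can host. This number must be an integer if $\tau$ is large. The *size* of the offer is $\sum_\tau s_\tau\sigma_\tau$.

▶ **Definition 10** (Plan). A *plan* for a piece $Q$ opens a set $S_Q\subseteq Q$ and makes an offer at each node of $S_Q$. It is of one of two kinds.

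- A *free plan* abandons all the clients of $Q$. Every offer has size at most $W$. The cost is $|S_Q|+c\,w(Q)$.
- A *detailed plan* has $|S_Q|\le cK/\varepsilon$. Each client $a\in Q$ is either *assigned* to a node of $S_Q\cap\mathtt{Att}(a)$, or *booked* on a block containing it, or *dropped*. Dropping is allowed only if $a$ is attachable to $X$. At each node of $S_Q$, the assigned request plus the size of the offer is at most $W$. The cost is $|S_Q|$ plus $c/W$ times the dropped request.

If the instance is not discrete, a small client may be divided fractionally among its choices. The *balance* of a plan $P$ is the vector $b(P)\in\mathbb{R}^m$ whose entry for $\tau$ is the number of units of $\tau$ offered, minus the number needed by the clients booked on $\tau$. ◀

The LP chooses a distribution over the plans of each piece:
$$\min \sum_{Q}\sum_{P\text{ for }Q}\lambda_{Q,P}\,\mathtt{cost}(P)$$
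$$\sum_{P\text{ for }Q}\lambda_{Q,P}=1\quad(\forall Q),\qquad\quad \sum_Q\sum_{P\text{ for }Q}\lambda_{Q,P}\,b(P)\ge0,\qquad\quad\lambda\ge0.$$
The plans of a piece form a finite union of polytopes, on each of which the cost and the balance are affine. It therefore suffices to have one variable for each vertex of these polytopes.

▶ **Lemma 11.** *The optimum of the LP is at most $(1+\varepsilon)\mathrm{OPT}+(4t+5)c\delta\Lambda$.*

**Proof.** We derive one plan for each piece from the optimal solution, keeping its replicas open. A client of level less than $i$ is served within its own piece, and we keep its assignment. A client of level exactly $i$ is attachable to $X$, and we drop it.

Call the remaining clients *far*. If $h$ is the first node of $Y$ on the path $P_a$ of a far client $a$, then $a\in A_h$, and we say that $a$ *uses* its chain in $A_h$. Let $v$ be the replica of $a$. Since $\mathrm{dist}(h,v)$ is at most the slack of $a$ at $h$, the node $v$ can host every block that comes after the block of $a$ in this chain. So the space that $a$ occupies at $v$ can be turned into one unit of a later block if $a$ is large, and into $r(a)$ units of later blocks if $a$ is small.

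Fix a chain, and let $f_j\le M$ be the $\mu$-measure of its users in its $j$-th block. Among the users, drop the shortest prefix of measure at least $M$, or all of them if there is no such prefix. Book the other users on their own blocks. For every $j$, the measure booked on the first $j$ blocks is at most
$$\max\{0,\,f_1+\dots+f_j-M\}\le f_1+\dots+f_{j-1}.$$
We can therefore go through the blocks in order, and create the units needed by each from the space of the users in earlier blocks. These units form the offers, and the total balance is non-negative.

Each chain drops request at most $M+W\le2M$. Over all the chains, this is at most $2M(q+1)|Y|\le4(t+1)\delta\Lambda W$. Together with the clients of level $i$, the dropped request is at most $(4t+5)\delta\Lambda W$.

In a piece with at most $cK/\varepsilon$ replicas, we have described a detailed plan. In any other piece $Q$, we keep the offers and abandon the clients. This free plan costs at most $|S_Q|+cK\le(1+\varepsilon)|S_Q|$, and abandoning clients does not decrease the balance. Adding the costs proves the lemma. ◀

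▶ **Lemma 12.** *An optimal LP solution with polynomial support can be found in polynomial time.*

**Proof.** The LP has polynomially many constraints. By the ellipsoid method [9, 10], it suffices to solve the separation problem for its dual: given prices $\pi\in\mathbb{Q}^m_{\ge0}$ and a piece $Q$, minimize $\mathtt{cost}(P)-\pi\cdot b(P)$ over the plans $P$ for $Q$.

A node holds fewer than $1/\theta$ large clients and large units together. Any space left over at a node is best offered to the small block of highest price that the node can host, if there is one. Thus leftover space at each node has a fixed value per unit.

For free plans, the nodes are independent. At each node we enumerate the large units, and open the node if its best offer is worth more than 1.

For detailed plans, we enumerate $S_Q$, and the large clients and large units at each of its nodes. There are polynomially many possibilities, since $|S_Q|$ is bounded by a constant. Every other large client takes its cheapest choice among booking and dropping; if it has no such choice, we discard this possibility. What remains is to make choices for the small clients, with additive costs and one capacity constraint for each node of $S_Q$.

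If the instance is not discrete, this is a linear program. If it is discrete, we use dynamic programming over the clients, with the vector of loads on $S_Q$ as the state. A load takes at most $W+1$ values, and at most $(n+1)^q$ values when there are only $q$ distinct requests. So the number of states is polynomial. ◀

### 4.3 Obtaining a Provisional Solution

**Proof of Lemma 9.** We round an optimal LP solution in two phases, and then serve the booked clients.

*Rounding the pieces.* Apply Lemma 3 with the pieces as items and the balances as vectors. All but at most $m$ pieces now have a single plan, which we adopt. Call the other pieces *undecided*, and abandon all their clients. Removing their bookings keeps the total expected balance non-negative.

*Rounding the nodes.* The distribution of an undecided piece induces, at each of its nodes, a distribution over being closed (cost 0) and being open with a given offer (cost 1). Apply Lemma 3 again, with these nodes as items and the offers as vectors. All but at most $m$ nodes now have a single option, which we adopt. We close the others, which removes expected offers of total size at most $mW$.

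Let $S$ be the set of all open nodes. Let $e_\tau\ge0$ be the number of units by which the offers for $\tau$ now fall short of the bookings on $\tau$. Then $\sum_\tau s_\tau e_\tau\le mW$.

*Serving the booked clients.* For a large block, the offers and bookings are integral, and we match booked clients to offered units. For a small block, we distribute the booked request fractionally over the offered units. The booked request left unserved is at most $\sum_\tau s_\tau e_\tau\le mW$. Together with the assignments made in the adopted plans, this defines $x$. Properties 1 and 2 of Definition 8 hold.

Let $H$ consist of $X$ and the nodes of $H_0$ that lie in pieces whose clients were abandoned. Booked and dropped clients are attachable to $X$. An abandoned client is attachable to a node of $H_0$. Either this node lies in the client's piece, or the client is attachable to $X$. So a client that is not attachable to $H$ was wholly assigned within a detailed plan. This gives Property 3, and it gives strictness for a discrete instance.

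We now bound the value. Abandoning the clients of $Q$ contributes at most $3|H_0\cap Q|+c\,r(Q)/W\le c\,w(Q)$ to $\Phi$. For a free plan, this is included in its cost. For an undecided piece, it is at most $cK$. Open nodes and dropped request are paid for by the LP objective, which neither phase increased. Writing LP for its optimum, we get
$$\Phi\le \mathrm{LP}+3|X|+cmK+cm.$$
Since $K\ge1/\delta$, we have $3|X|\le6(t+1)\delta\Lambda\le (t+1)c\delta\Lambda$. By (2), $cmK+cm\le2c\delta\Lambda$. Lemma 11 and (1) now give
$$\Phi\le(1+\varepsilon)\mathrm{OPT}+(5t+8)c\delta\Lambda\le(1+2\varepsilon)\mathrm{OPT}.$$
◀

### 4.4 Provisional to Feasible Solutions

▶ **Lemma 13.** *A provisional solution of value $\Phi$ can be converted into a feasible solution of cost at most $(3/2+3\varepsilon)\Phi$. If it is strict, the cost is at most $(1+3\varepsilon)\Phi$.*

**Proof.** Add a dummy node $*$ that receives the unserved request of the small clients. Consider the bipartite graph that joins each small client to the nodes of $S\cup\{*\}$ receiving a part of its request. While this graph has a cycle, we alternately increase and decrease the amounts along the cycle until an edge disappears. The totals at all clients and nodes are preserved, and no edge is created. We end with a forest.

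Call a client *split* if it has degree at least two in the forest. There are at most $|S|$ split clients, and their total request is at most $\theta W|S|$. Remove their shares from all the nodes. The split clients that are attachable to $H$ are left unserved. If the solution is strict, there are no other split clients.

Each remaining split client is not adjacent to $*$, so it has at least two neighbors in $S$. Choose two of them and join them by an edge. These edges form a forest on $S$. Color it properly with two colors, and let $S'$ be the smaller color class. Assign each of these clients wholly to its endpoint in $S'$.

If a node receives more than $\eta/\theta$ clients in this way, we add the node to $H$ and leave these clients unserved instead. This adds at most $\theta|S|/\eta$ nodes to $H$.

All loads are now at most $(1+\eta)W$. The number of overloaded replicas is $k_0\le|S'|\le|S|/2$, and $k_0=0$ in the strict case. The unserved clients have total request at most $u+\theta W|S|$, and each is attachable to the enlarged set $H$. We have $c\theta=\varepsilon$ and $3\theta/\eta\le\varepsilon$. So Lemma 6 gives a feasible solution of cost at most
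$$(1+3\varepsilon)|S|+k_0+3|H|+c\,u/W,$$
where $H$ denotes the original set. Both bounds follow. ◀

## 5 BDBT-DAGs: Approximation Algorithms

Combining Lemmas 9 and 13, we obtain the following ratios:

- $(3/2+3\varepsilon)(1+2\varepsilon)\le3/2+12\varepsilon$ on $q$-tame instances;
- $(1+3\varepsilon)(1+2\varepsilon)\le1+12\varepsilon$ on discrete instances.

Rescaling $\varepsilon$ gives our first theorem.

▶ **Theorem 14.** *Fix $d$, $t$, $q$ and $\varepsilon>0$. On DAGs of in-degree at most $d$ and tree-width at most $t$, the replica placement problem has polynomial time algorithms with the following ratios:*

1. *$1+\varepsilon$, if the requests take at most $q$ distinct values.*
2. *$1+\varepsilon$, if there are no distance constraints and $W$ is polynomially bounded.*
3. *$3/2+\varepsilon$, if there are no distance constraints.*

The constant $3/2$ is optimal unless P = NP. We recall the known argument. Take an instance of Partition with total $2W$, make its numbers the leaves of a binary tree, and add a new root above the old one. Two replicas suffice exactly when the numbers can be divided evenly.

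We now turn to arbitrary instances, which we make discrete by rounding. Let $W_0=\lceil n/(\varepsilon\theta)\rceil$ and $W_1=W_0+n$. First replace each request by $r_1(a)=\lceil r(a)W_0/W\rceil$, and the capacity by $W_1$. Then round each request exceeding $\theta W_1$ down to a multiple of $\lfloor\varepsilon\theta W_1\rfloor$. Call the resulting requests $r_2(a)$. They satisfy $(1-\varepsilon)r_1(a)\le r_2(a)\le r_1(a)$.

Every feasible solution of the original instance is feasible for the new one, because a replica serves at most $n$ clients. The new capacity is $O(n)$, and the new large requests take at most $2/(\varepsilon\theta)$ values. The threshold $\theta$ does not depend on $q$, so the new instance is discrete with $q=\lceil2/(\varepsilon\theta)\rceil$. Hence we can find a feasible solution for it of cost $k\le(1+12\varepsilon)\mathrm{OPT}$. With the original requests, its loads are at most
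$$\frac{W}{W_0}\cdot\frac{W_0+n}{1-\varepsilon}\le\frac{1+\varepsilon}{1-\varepsilon}\,W\le(1+4\varepsilon)W.$$
For $\varepsilon\le1/4$, Lemma 5 with $\gamma=4\varepsilon$ converts this into a feasible solution of cost at most $(2+20d\varepsilon)k$. Rescaling $\varepsilon$ gives the following theorem.

▶ **Theorem 15.** *Fix $d$, $t$ and $\varepsilon>0$. For any instance on a DAG of in-degree at most $d$ and tree-width at most $t$, we can find in polynomial time:*

1. *a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ with loads at most $(1+\varepsilon)W$;*
2. *a feasible solution of cost at most $(2+\varepsilon)\mathrm{OPT}$.*

## 6 Hardness of Approximation

Both reductions start from 3-dimensional matching. An instance consists of disjoint sets $D_1,D_2,D_3$, each of size $p$, and a set of triples $T\subseteq D_1\times D_2\times D_3$. Let $\deg(e)$ be the number of triples containing the element $e$. We may assume that $\deg(e)\ge1$ for all $e$.

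▶ **Theorem 16** (Petrank [14]). *There are constants $B$ and $\beta>0$ such that, for instances with $\deg(e)\le B$ for every element, it is NP-hard to distinguish whether there are $p$ pairwise disjoint triples or at most $(1-\beta)p$.*

The two constructions share a frame. There are $N=O(p)$ special nodes, called *posts*. Each post has its own client, its *anchor*, which is attachable only to itself and to the post. The *room* of a post is $W$ minus the request of its anchor. The other clients are called *movable*, and each of them *belongs* to one element of $D_3$. No replica will be able to serve more than four clients.

In a feasible solution, the anchors are served by $N$ distinct replicas. If the cost is $N+g$, then at most $4g$ movable clients are served by the other replicas. We call these clients *stray*. Every other movable client is served at a post, within its room. An element of $D_3$ is *clean* if no stray client belongs to it, so at least $p-4g$ elements are clean.

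For each construction we prove two claims.

- (i) If there are $p$ disjoint triples, then $\mathrm{OPT}=N$.
- (ii) Given a feasible solution, we can choose a triple through each clean element so that the chosen triples are pairwise disjoint.

By (ii), the second case of Theorem 16 gives $\mathrm{OPT}\ge N+\beta p/4$. Since $N=O(p)$, the two claims yield a constant gap.

### 6.1 Binary Trees

The idea is that a client's distance limit keeps it away from the later posts on a path, while its request is too big for the earlier ones.

Identify $D_1\cup D_2$ with $\{1,\dots,2p\}$ and $D_3$ with $\{2p+1,\dots,3p\}$. Let $W=40p$. Define $s(e)=10p+e$ for $e\le2p$, and $s(e)=20p+e$ otherwise. The function $s$ is strictly increasing. All the edges have length 1 and point towards the root.

- The *spine* is a path of posts that ends at the root. It has one post labeled $e$ for each $e\in D_1\cup D_2$, and $\deg(z)-1$ posts labeled $z$ for each $z\in D_3$. The labels are non-decreasing towards the root. A post labeled $e$ has room $s(e)$.
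- Each triple $\tau$ has a post $u_\tau$ with room $24p$. These posts are the leaves of a binary tree whose top node is a child of the first spine node.
- For each triple $\tau=(x,y,z)$ and each $e\in\{x,y,z\}$, there is a movable client $(\tau,e)$ with request $s(e)$, belonging to $z$. The three clients are the leaves of a binary tree whose top node is a child of $u_\tau$. The limit of $(\tau,e)$ is its distance to the last spine node with label at most $e$.
- Each anchor is a child of its post and has limit 1.

This is a binary tree, and $N=2|T|+p$. Every request is at least $W/4$, so a replica serves at most four clients.

The room of $u_\tau$ can hold $(\tau,z)$ alone, or $(\tau,x)$ and $(\tau,y)$ together. It cannot hold $(\tau,z)$ with either of the other two. The client $(\tau,e)$ is not attachable to spine posts with labels above $e$, and does not fit into the room of those with labels below $e$. So, unless it is stray, it is served at $u_\tau$ or fills the room of a spine post labeled $e$.

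For (i), a triple of the matching serves $(\tau,z)$ at $u_\tau$ and sends its other two clients to the spine. Every other triple does the opposite. Each spine post receives exactly one movable client.

For (ii), let $z$ be clean. Only $\deg(z)-1$ spine posts have label $z$, so some triple $\tau=(x,y,z)$ serves $(\tau,z)$ at $u_\tau$. Then $(\tau,x)$ and $(\tau,y)$ fill the unique posts labeled $x$ and $y$. Hence the triples chosen for different clean elements are disjoint.

▶ **Theorem 17.** *There is a constant $\varepsilon_0>0$ such that the replica placement problem is NP-hard to approximate within a factor of $1+\varepsilon_0$, even on binary trees with unit edge lengths and $W=O(n)$.*

### 6.2 Planar DAGs

Here we route clients through a grid, which removes the need for many request values. Let $W=3$, and again identify $D_1\cup D_2$ with $\{1,\dots,2p\}$. Order the triples so that those with the same element of $D_3$ are consecutive. The $j$-th triple $(x,y,z)$ owns the rows $2j-1$ and $2j$, and we put $e(2j-1)=x$ and $e(2j)=y$. Let $R=2|T|$.

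Take a grid of nodes $\langle i,e\rangle$, for $1\le i\le R+1$ and $1\le e\le2p+1$. Its edges have length 0 and point in the directions of increasing $i$ and increasing $e$. We add the following posts, for $i\le R$ and $e\le 2p$:

- a *row post* $f_i$ with room 1, entered by an edge of length $i$ from $\langle i,2p+1\rangle$;
- a *column post* $g_e$ with room 2, entered by an edge of length $R+e$ from $\langle R+1,e\rangle$;
- a *relay post* $v_i$ with room 2;
- for each triple $\tau$, a post $u_\tau$ with room 2.

All the edges leaving clients have length 0. Each anchor has one edge, to its post, and limit 0. The movable clients are listed below. In the last three lines, $i$ is a row of the triple $\tau$, and the client belongs to the element of $D_3$ in $\tau$.

| Client | Request | Limit | Edges to |
|---|---|---|---|
| $z\in D_3$ (belongs to $z$) | 2 | 0 | every $u_\tau$ with $z\in\tau$ |
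| $a_i$ | 1 | $i$ | $u_\tau$ and $\langle i,1\rangle$ |
| $b_i$ | 1 | $i$ | $v_i$ and $\langle i,e(i)\rangle$ |
| $b'_i$ | 2 | $R+e(i)$ | $v_i$ and $\langle i,e(i)\rangle$ |

To make the DAG rooted, as in [2], we give each post one out-edge that is longer than every limit. These edges go from $f_i$ to $\langle i+1,2p+1\rangle$, from $g_e$ to $\langle R+1,e+1\rangle$, from $v_i$ to $\langle i,e(i)\rangle$, and from the post of the $j$-th triple to $\langle 2j,1\rangle$.

The graph is acyclic and has bounded degree, and $N=5|T|+2p$. It is also planar. The row and column posts lie alongside boundary edges of the grid. Each relay post and its clients hang from a single grid node. The posts $u_\tau$, the clients $a_i$ and the clients $z$ lie in order along the side $e=1$.

Row and column numbers never decrease along a path in the grid. So the only posts to which $a_i$ is attachable are $u_\tau$ and $f_i$, and the only ones for $b_i$ are $v_i$ and $f_i$. The client $b'_i$ is attachable to $v_i$, to $g_{e(i)}$, and to some row posts, whose room is too small for it.

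For (i), a triple of the matching serves its client $z$ at $u_\tau$. For both of its rows, it serves $a_i$ at $f_i$, $b_i$ at $v_i$ and $b'_i$ at $g_{e(i)}$. Every other triple serves both its clients $a_i$ at $u_\tau$, and serves $b_i$ at $f_i$ and $b'_i$ at $v_i$.

For (ii), let $z$ be clean, and choose the triple $\tau=(x,y,z)$ whose post serves the client $z$. This post is full. For each row $i$ of $\tau$, the client $a_i$ must therefore fill $f_i$. This forces $b_i$ to $v_i$, which in turn forces $b'_i$ to fill $g_{e(i)}$. Thus $\tau$ occupies both $g_x$ and $g_y$, and the chosen triples are disjoint.

Since loads are integers, allowing any load below $4W/3=4$ changes nothing. This proves the following theorem.

▶ **Theorem 18.** *There is a constant $\varepsilon_1>0$ such that it is NP-hard to find a solution of cost at most $(1+\varepsilon_1)\mathrm{OPT}$ with all loads below $4W/3$. This holds even on rooted planar DAGs of bounded degree, with $W=3$ and requests in $\{1,2\}$.*

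A minor-closed class of unbounded tree-width contains every planar graph [15]. Theorems 15 and 18 therefore give a dichotomy.

▶ **Corollary 19.** *Assume P ≠ NP, and let $\mathcal{G}$ be a minor-closed class of graphs. The following are equivalent:*

1. *For every $d$ and $\varepsilon>0$, a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ with loads at most $(1+\varepsilon)W$ can be found in polynomial time on the DAGs of degree at most $d$ whose underlying graph is in $\mathcal{G}$.*
2. *$\mathcal{G}$ has bounded tree-width.*
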